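# A Short Proof that SGD Learns Overparameterized Neural Networks on Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized neural networks generalize well in practice, and an early rigorous explanation is a theorem of Li and Liang. It concerns a wide two-layer ReLU network trained by stochastic gradient descent (SGD) on a mixture of well-separated components. We give a self-contained proof from three short lemmas. It covers any number of classes, the last iterate, every sufficiently large width and the original confidence level, with dimension-free polynomial bounds. We also show that the printed statement needs a correction: its proof uses an unstated separation of each class from the antipodes of the others, and without it the statement is false. Under the printed assumptions alone we bound the error by $\varepsilon$ plus the weight of the components that violate this separation. With it, or with a bias in the hidden layer, we obtain the full conclusion.

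## 1 Introduction

A neural network with enough parameters to memorize arbitrary labels often predicts well when it is trained by SGD on real data. An explanation has to involve both the algorithm and the structure of the data. Li and Liang [9] gave one for two-layer ReLU networks when each class is a mixture of a few tight components and different classes are far apart. Their Theorem 4.1 says that the last iterate of minibatch SGD has a small generalization error. The number of samples is polynomial in the parameters of the mixture, polylogarithmic in the width, and independent of the dimension.

This paper gives a simpler proof. We follow a single quantity, the squared norm of the population gradient measured with the neural tangent kernel. It is large whenever a component is often misclassified, as one sees by testing the gradient against one monomial $\langle c,x\rangle^n$. It is also summable and almost decreasing along SGD, so it is small at the last step. The only concentration tool is a moment bound for averages of independent vectors.

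One point in the statement has to be repaired. The network in [9] has no bias, and there is a distribution satisfying all the assumptions on which every such network has error at least $1/6$. The proof in [9] excludes this example through an inequality that does not follow from its assumptions. We prove the full conclusion whenever that inequality holds, and in fact under a weaker condition.

## 2 Related Work

**Generalization of overparameterized networks.** The result of [9] was followed by guarantees for smooth targets and for deeper networks [1, 2, 4]. The shortest comparable analysis that we know is that of Ji and Telgarsky [8], which also needs a much smaller width than ours. It treats two classes, assumes a margin in the tangent feature space, and bounds the error of SGD averaged over the iterates. Tikhomirov [12] recently treated the last iterate for deep leaky ReLU networks on a mixture of two Gaussians. Section 6 compares our proof with [8] and [9].

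**The kernel view of training.** The neural tangent kernel is due to Jacot, Gabriel and Hongler [7]. The observation that few activations change during training comes from [9] and [6]. Our coupling lemma is closest to the recursion of Xu and Zhu [13] for one-pass SGD with the squared loss. They control the kernel uniformly on the sphere, so their width depends on the dimension. Nitanda, Chinot and Suzuki [10] observed that classification only requires the kernel to be positive on functions whose signs follow the labels. Arora et al. [2] used the power series of the kernel to learn even powers of linear forms. Our gradient lower bound combines these last two ideas.

**Small gradients in convex optimization.** It is a standard fact that the gradient norm does not increase along gradient descent on a smooth convex function; see Diakonikolas and Wang [5, Lemma 2.1]. Our convergence lemma is a version of that argument with errors.

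**Networks without bias.** Basri et al. [3] showed that two-layer ReLU networks without bias contain no odd frequency above the first. Our counterexample rests on this fact. Separation of both $x-x'$ and $x+x'$ from zero is assumed, for finite data sets, by Oymak and Soltanolkotabi [11].

## 3 Problem Setup

The setting is that of [9]. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $k\ge2$ classes and $m$ hidden units, the network is
$$f(x,w)=\sum_{r=1}^m a_r\,\mathrm{ReLU}(\langle w_r,x\rangle)\in\mathbb R^k,\qquad a_r\in\mathbb R^k,\quad w_r\in\mathbb R^d .$$

**Assumptions about the data.** To draw $(x,y)\sim\mathcal D$, choose a component $(i,j)\in[k]\times[l]$ with probability $p_{i,j}$, draw $x$ from a distribution $\mathcal D_{i,j}$ with support $\mathcal X_{i,j}$, and put $y=i$.

- **(A1)** (Separability) Supports belonging to different classes are at distance at least $\delta>0$. Each $\mathcal X_{i,j}$ has diameter at most $\lambda\delta$, where $\lambda\le1/(8l)$.
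- **(A2)** (Normalization) All supports lie on the unit sphere.

In particular $\delta\le2$, and $x$ determines $y$. A point is *misclassified* if $f_y(x,w)\le f_i(x,w)$ for some $i\ne y$. Let $\mathrm{err}(w)$ be the probability of this event under $\mathcal D$.

Call the component $(i,j)$ *opposed* if, for every $c\in\mathcal X_{i,j}$, the point $-c$ is at distance less than $\delta/2$ from the support of a class other than $i$. Let $\nu$ be the total probability of the opposed components.

**Assumptions about the learning process.** Only $w$ is trained.

- **(A3)** (Random initialization) The vectors $w_r^{(0)}\sim\mathcal N(0,I_d/m)$ and $a_r\sim\mathcal N(0,I_k)$ are independent of one another and of the data.

The cross entropy loss of an output $z\in\mathbb R^k$ is $\phi_y(z)=\log\sum_ie^{z_i}-z_y$. Its gradient is $o(z)-e_y$, where $o$ is the softmax and $e_y$ is a standard basis vector. Put
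$$f_t(x)=f(x,w^{(t)}),\qquad v_t(x)=o(f_t(x))-e_y,$$
and note that $|v_t(x)|\le2$. SGD splits $BT$ independent examples into $T$ batches of size $B$. With $\hat{\mathbb E}_t$ denoting the average over the points $x'$ of batch $t$, the update for $0\le t<T$ is
$$w_r^{(t+1)}=w_r^{(t)}-\eta\,\hat{\mathbb E}_t\Big[\langle a_r,v_t(x')\rangle\,\mathbf 1\{\langle w_r^{(t)},x'\rangle\ge0\}\,x'\Big].\tag{1}$$

## 4 Main Result

As in [9], *with high probability* means with failure probability at most $(mkl/(\delta\varepsilon))^{-A}$, where $A$ is any constant fixed in advance. The notation $\tilde O$ hides factors polynomial in $\log(mkl/(\delta\varepsilon))$. The constants in $O$ and $\Omega$ are absolute.

**Theorem 4.1.** *Assume (A1), (A2) and (A3), and let $\varepsilon\in(0,1)$. There is $M=\mathrm{poly}(k,l,1/\delta,1/\varepsilon)$ such that for each $m\ge M$, SGD with $\eta=1/m$ and suitable $B,T=\mathrm{poly}(k,l,1/\delta,1/\varepsilon,\log m)$ satisfies, with high probability,*
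$$\mathrm{err}(w^{(T)})\le\varepsilon+\nu .$$
*More precisely, there is an absolute constant $C\ge1$ such that for every $q\ge2$ this bound holds with probability at least $1-e^{-q}$ whenever*
$$\eta\le\frac1m,\qquad \tau:=\eta mT\ge C\sqrt k\,q^{3/2}\Big(\frac{kl}{\delta\varepsilon}\Big)^3,\qquad B\ge q\tau^2,\qquad m\ge(kq)^3\tau^4.\tag{2}$$

When $\nu=0$ this is the conclusion of [9, Theorem 4.1]. Condition (2) also allows the smaller learning rates $\eta=1/(m\cdot\mathrm{poly})$ used there.

The printed statement in [9] has no term $\nu$. However, the proof of its Lemma B.2 uses the inequality
$$1-\langle x^*_{i,j},x^*_{i',j'}\rangle^2\ge\delta^2\qquad(i\ne i'),\tag{3}$$
where $x^*_{i,j}$ is the mean of $\mathcal D_{i,j}$ scaled to unit length. This does not follow from (A1), since the inner product can be $-1$. The following proposition, proved in Appendix B, shows that some correction is unavoidable and that ours loses nothing when (3) holds.

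**Proposition 4.2.**

*(a) There is a distribution satisfying (A1) and (A2), with $k=2$, $l=3$ and $\delta=1/2$, on which $\mathrm{err}(w)\ge1/6$ for every width and all weights.*

*(b) Under (A1) and (A2), we have $\nu=0$ if (3) holds. We also have $\nu=0$ if inputs from different classes have nonnegative inner products.*

*(c) If a distribution satisfies (A1) and (A2), then after replacing $x$ by $(x,1)/\sqrt2$ it satisfies them with separation $\delta/\sqrt2$, and $\nu=0$.*

Part (b) covers data with nonnegative coordinates, such as the MNIST images that motivate [9]. By part (c), a network with hidden biases reaches error $\varepsilon$ on every distribution allowed by (A1) and (A2).

The resulting polynomials are no larger than the original ones. We need $m=\tilde O(k^{17}l^{12}\delta^{-12}\varepsilon^{-12})$ hidden units and $T=\tilde O(k^{7/2}l^3\delta^{-3}\varepsilon^{-3})$ steps. The proof in [9] uses $\tilde O(k^{20}l^{20}\delta^{-12}\varepsilon^{-24})$ and $\tilde O(k^{10}l^{10}\delta^{-6}\varepsilon^{-12})$, respectively.

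## 5 Intuition and Proof Sketch

The proof answers two questions:

1. Why does a small gradient force a small generalization error?
2. Why is the gradient small at the last step of SGD?

Both are easiest to answer for the function $f_t$ rather than for the weights. For $\mathbb R^k$-valued functions, let $\langle u,u'\rangle_{\mathcal D}=\mathbb E_{x\sim\mathcal D}\langle u(x),u'(x)\rangle$, with norm $\|\cdot\|_{\mathcal D}$. The population loss $L(g)=\mathbb E_{\mathcal D}\,\phi_y(g(x))$ is convex in the function $g$, and its gradient at $f_t$ is $v_t$.

Let $x,x'$ be unit vectors with inner product $s$. An isotropic Gaussian vector has nonnegative inner product with both with probability $(\pi-\arccos s)/(2\pi)$. The neural tangent kernel is $s$ times this probability:
$$\kappa(s)=\frac s4+\frac{s\arcsin s}{2\pi}=\sum_{n\ge1}b_ns^n,\qquad b_1=\frac14,\qquad b_{2j+2}=\frac{\binom{2j}{j}}{2\pi\,4^j(2j+1)}\quad(j\ge0).$$
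The other coefficients vanish. We have $\sum_nb_n=\kappa(1)=1/2$, and Stirling's formula gives $b_n=\Omega(n^{-3/2})$ for even $n\ge2$.

Define $(Ku)(x)=\mathbb E_{x'\sim\mathcal D}[\kappa(\langle x,x'\rangle)u(x')]$. Since $\langle x,x'\rangle^n=\langle x^{\otimes n},x'^{\otimes n}\rangle$,
$$\langle u,Ku\rangle_{\mathcal D}=\sum_{n\ge1}b_n\sum_{i=1}^k\big|\mathbb E_{\mathcal D}[u_i(x)\,x^{\otimes n}]\big|^2.\tag{4}$$
Together with $|\kappa|\le1/2$, this shows that $0\preceq K\preceq I$. The quantity we follow is
$$G_t=\langle v_t,Kv_t\rangle_{\mathcal D}.$$

Let $h=\eta m$, so that $\tau=hT$. Define the remainder $\xi_t$ and its size $\zeta_t$ by
$$f_{t+1}=f_t-h\,(Kv_t+\xi_t),\qquad \zeta_t=\|\xi_t\|_{\mathcal D}.\tag{5}$$
Write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$, where the expectation is over the initialization and the training sample. The first lemma says that each step of SGD is nearly a kernel gradient step on the population loss.

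**Lemma 5.1 (Coupling).** *For $q\ge2$, $\tau\ge1$ and $0\le t<T$,*
$$\|\zeta_t\|_q=O\Big(\sqrt{\frac qB}+\frac{(kq)^{3/2}\tau}{\sqrt m}\Big),\qquad \|L(f_0)\|_q=O(\sqrt k\,q^{3/2}).$$

The other two lemmas are deterministic, and they answer the two questions in order.

**Lemma 5.2 (Large gradient).** *Suppose that the component $(i,j)$ is not opposed. Let $\beta$ be the probability that a sample from $\mathcal D$ comes from this component and is misclassified by $f_t$. Then $G_t=\Omega(\delta^3\beta^3)$.*

**Lemma 5.3 (Convergence).** *If $h\le1$, then*
$$G_T\le\frac{2L(f_0)}{\tau}+\frac4T\sum_{t<T}\zeta_t+h\sum_{t<T}\zeta_t^2 .$$

To see how they combine, treat $k$ and $q$ as constants. The conditions on $B$ and $m$ in (2) make each $\zeta_t$ of order $1/\tau$, so $G_T=O(1/\tau)$. Every component that is not opposed then contributes $O(\delta^{-1}\tau^{-1/3})$ to the error. Appendix A contains the complete proofs.

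## 6 Discussion of Insights from the Analysis

**Generalization.** The residual $v_t$ depends on the initialization. In [9] this is handled by a net over its possible values, combined with an auxiliary sample. Here we use only $|v_t|\le2$, which bounds the error due to finite width by a quantity that does not involve the trajectory. We estimate that quantity at fixed inputs and then integrate. This is why the dimension never appears. Since (5) already describes the population loss, there is no separate generalization argument.

**Structure of the data.** Coordinate $i$ of the residual has one sign on all of class $i$, so components of the same class cannot cancel against an even power $\langle c,x\rangle^n$. A large $n$ suppresses the other classes, and its cost is only polynomial because $b_n$ decays slowly. This replaces the conditioning argument and the lemmas on nonsmooth convex functions in [9]. It also uses only $\lambda\le1/8$, so the components need not shrink as $l$ grows.

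**The last iterate.** The margin-based proof in [8] builds a finite-width comparator from an assumed separator. It then proves a regret inequality, controls the movement of the weights by induction, and applies a martingale inequality. To obtain Theorem 4.1 along those lines, one would still have to derive the margin from (A1), treat $k$ classes, and pass from the average to the last iterate. Our proof needs no comparator, bootstrap induction or martingale inequality. The last iterate comes from the one inequality $G_{t+1}\le G_t+h\zeta_t^2$.

## 7 Conclusion

The theorem of Li and Liang, with its necessary correction for antipodal components, follows from one moment bound, one test monomial and two inequalities for the softmax. We do not claim that $\nu$ is the best possible error for each distribution. Some opposed components can be separated by the linear part of the network, and it would be interesting to determine exactly which of them SGD learns without a bias.

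## A Proofs for the Main Result

### A.1 Coupling

We use the standard moment bounds recorded in Lemma A.1 below.

*Proof of Lemma 5.1.* Fix a unit vector $x$. By (1), $|w_r^{(t)}-w_r^{(0)}|\le2\eta T|a_r|$ for all $t\le T$. Put
$$I_r(x)=\mathbf 1\{\langle w_r^{(0)},x\rangle\ge0\},\qquad U_r(x)=\mathbf 1\{|\langle w_r^{(0)},x\rangle|\le2\eta T|a_r|\}.$$
If $U_r(x)=0$, then $\langle w_r^{(t)},x\rangle$ keeps its initial sign up to time $T$. Hence
$$\mathrm{ReLU}(\langle w_r^{(t+1)},x\rangle)-\mathrm{ReLU}(\langle w_r^{(t)},x\rangle)=\theta_r\,\langle w_r^{(t+1)}-w_r^{(t)},x\rangle$$
for some $\theta_r\in[0,1]$, with $\theta_r=I_r(x)$ when $U_r(x)=0$. Substituting (1) gives
$$\frac{f_t(x)-f_{t+1}(x)}h=\hat{\mathbb E}_t\Big[\frac1m\sum_r\theta_r\mathbf 1\{\langle w_r^{(t)},x'\rangle\ge0\}\,\langle x,x'\rangle\,a_ra_r^\top v_t(x')\Big].$$
The factor $\theta_r\mathbf 1\{\langle w_r^{(t)},x'\rangle\ge0\}$ differs from $I_r(x)I_r(x')$ by at most $U_r(x)+U_r(x')$. Since $|v_t|\le2$, it follows that
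$$|\xi_t(x)|\le2\,\hat{\mathbb E}_tR(x,x')+\Big|\hat{\mathbb E}_t\big[\kappa(\langle x,x'\rangle)v_t(x')\big]-(Kv_t)(x)\Big|,\tag{6}$$
where
$$R(x,x')=\Big|\frac1m\sum_rI_r(x)I_r(x')\langle x,x'\rangle a_ra_r^\top-\kappa(\langle x,x'\rangle)\,\mathrm{Id}\Big|+\frac1m\sum_r|a_r|^2\big(U_r(x)+U_r(x')\big).$$

For fixed $x'$, both sums in $R$ have i.i.d. terms of norm at most $2|a_r|^2$. By Lemma A.1, each average is within $O(kq^{3/2}/\sqrt m)$ of its mean in $\|\cdot\|_q$. The first mean is $\kappa(\langle x,x'\rangle)\,\mathrm{Id}$. The density of $\langle w_r^{(0)},x\rangle$ is at most $\sqrt m/2$, so the second mean is at most $4\eta T\sqrt m\,\mathbb E|a_1|^3=O(k^{3/2}\tau/\sqrt m)$. Thus
$$\|R(x,x')\|_q=O\big((kq)^{3/2}\tau/\sqrt m\big).$$
The function $R$ depends only on the initialization, which is independent of the batch. Conditioning on the batch and using the triangle inequality gives the same bound for $\hat{\mathbb E}_tR(x,x')$.

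Given the initialization and the earlier batches, the last term of (6) is the deviation from its mean of an average of $B$ i.i.d. vectors of norm at most $1$. By Lemma A.1 its $q$-norm is at most $2\sqrt{q/B}$. These bounds hold for each $x$, and Jensen's inequality gives $\mathbb E\,\zeta_t^q\le\mathbb E_{x\sim\mathcal D}\,\mathbb E|\xi_t(x)|^q$. This proves the first claim.

For the second claim, $f_0(x)$ is a sum of $m$ centered i.i.d. vectors, each of $q$-norm at most $\sqrt{kq}\sqrt{q/m}$. Lemma A.1 gives $\|f_0(x)\|_q\le2\sqrt k\,q^{3/2}$. Now use $0\le\phi_y(z)\le\log k+2|z|$ and integrate over $x$. ∎

### A.2 Error Large ⟹ Gradient Large

*Proof of Lemma 5.2.* We may assume $\beta>0$. Since the component is not opposed, there is $c\in\mathcal X_{i,j}$ such that $|c+x|\ge\delta/2$ for every $x$ in the support of another class. For these $x$ we also have $|c-x|\ge\delta$. Let $\alpha=1-\delta^2/128\ge31/32$. From $|c\pm x|^2=2\pm2\langle c,x\rangle$ and Bernoulli's inequality,
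$$\langle c,x\rangle\ge\alpha\ \text{ on }\mathcal X_{i,j},\qquad |\langle c,x\rangle|\le1-\delta^2/8\le\alpha^{16}\ \text{ on the other classes}.$$

Let $u(x)=\mathbf 1\{y=i\}-o_i(f_t(x))$ be coordinate $i$ of $-v_t(x)$. We have $|u|\le1$ everywhere and $u\ge0$ on class $i$. At a misclassified point of class $i$ we have $o_i\le1/2$, so $u\ge1/2$. Therefore, for every even $n\ge2$,
$$\big|\mathbb E_{\mathcal D}[u(x)\,x^{\otimes n}]\big|\ \ge\ \mathbb E_{\mathcal D}\big[u(x)\langle c,x\rangle^n\big]\ \ge\ \frac\beta2\,\alpha^n-\alpha^{16n}.$$

Take the smallest even $n$ with $\alpha^{15n}\le\beta/4$. Then $2\le n=O(\delta^{-2}\log(4/\beta))$, and minimality gives $\alpha^n\ge\alpha^2(\beta/4)^{1/15}\ge\beta^{1/15}/2$. The right side above is at least $\beta\alpha^n/4\ge\beta^{16/15}/8$. Keeping one term of (4),
$$G_t\ge\frac{b_n\,\beta^{32/15}}{64}=\Omega\Big(\frac{\delta^3\beta^{32/15}}{\log^{3/2}(4/\beta)}\Big)=\Omega(\delta^3\beta^3).\qquad∎$$

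### A.3 Convergence

*Proof of Lemma 5.3.* The gradient of $\phi_y$ has norm at most $2$, and its Hessian $\mathrm{diag}(o)-oo^\top$ lies between $0$ and $I$. Also $\|Kv_t\|_{\mathcal D}^2\le G_t$, because $0\preceq K\preceq I$. So (5) and Taylor's formula give
$$L(f_{t+1})\le L(f_t-hKv_t)+2h\zeta_t\le L(f_t)-hG_t+\frac{h^2}2G_t+2h\zeta_t .$$
Summing over $t$, and using $h\le1$ and $L\ge0$, we get
$$\frac1T\sum_{t<T}G_t\le\frac{2L(f_0)}\tau+\frac4T\sum_{t<T}\zeta_t.\tag{7}$$

Next let $\Delta=v_{t+1}-v_t$. At each $x$ we have $\Delta(x)=H\,(f_{t+1}(x)-f_t(x))$, where $H$ is the average of the Hessian of $\phi_y$ along the segment from $f_t(x)$ to $f_{t+1}(x)$. Since $H^2\preceq H$,
$$\|\Delta\|_{\mathcal D}^2\le\langle\Delta,f_{t+1}-f_t\rangle_{\mathcal D}\le-h\langle\Delta,Kv_t\rangle_{\mathcal D}+h\zeta_t\|\Delta\|_{\mathcal D}.$$
Using this and $\langle\Delta,K\Delta\rangle_{\mathcal D}\le\|\Delta\|_{\mathcal D}^2/h$, we obtain
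$$G_{t+1}-G_t=2\langle\Delta,Kv_t\rangle_{\mathcal D}+\langle\Delta,K\Delta\rangle_{\mathcal D}\le2\zeta_t\|\Delta\|_{\mathcal D}-\frac{\|\Delta\|_{\mathcal D}^2}h\le h\zeta_t^2 .$$
Hence $G_T\le G_t+h\sum_{s<T}\zeta_s^2$ for every $t<T$. Average over $t$ and apply (7). ∎

*Proof of Theorem 4.1.* Assume (2). Then $h\le1$ and $\tau\ge1$, and Lemma 5.1 with exponent $2q$ gives $\|\zeta_t\|_{2q}=O(1/\tau)$ for all $t<T$. By Lemma 5.3 and the triangle inequality,
$$\|G_T\|_q\le\frac{2\|L(f_0)\|_q}\tau+4\max_t\|\zeta_t\|_q+\tau\max_t\|\zeta_t\|_{2q}^2=O\Big(\frac{\sqrt k\,q^{3/2}}\tau\Big).$$
By Markov's inequality for $G_T^q$, with probability at least $1-e^{-q}$,
$$G_T\le e\,\|G_T\|_q\le\frac{O(1)}C\Big(\frac{\delta\varepsilon}{kl}\Big)^3 .$$
If $C$ is large enough, Lemma 5.2 then shows that each component that is not opposed contributes at most $\varepsilon/(kl)$ to $\mathrm{err}(w^{(T)})$. The opposed components contribute at most $\nu$ in total. So $\mathrm{err}(w^{(T)})\le\varepsilon+\nu$.

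For the first form of the theorem, take $q=2+A\log(mkl/(\delta\varepsilon))$ and $\eta=1/m$. Let $T$, and then $B$, be the smallest integers satisfying their lower bounds in (2). Both are polynomial in $k,l,1/\delta,1/\varepsilon$ and $\log m$. The remaining condition follows from $m\ge C'q^9k^{17}l^{12}(\delta\varepsilon)^{-12}$ for an absolute constant $C'$. Since $q$ is logarithmic in $m$, this holds for every $m\ge M$, where
$$M=k^{17}l^{12}(\delta\varepsilon)^{-12}\cdot\mathrm{polylog}\big(2kl/(\delta\varepsilon)\big).\qquad∎$$

### A.4 Technical Lemma

The following facts are classical. The first is a form of the Marcinkiewicz–Zygmund inequality.

**Lemma A.1.** *Let $q\ge2$. If $X_1,\dots,X_n$ are i.i.d. random vectors in a Euclidean space with $\|X_1\|_q<\infty$, then*
$$\Big\|\frac1n\sum_sX_s-\mathbb EX_1\Big\|_q\le2\sqrt{\frac qn}\,\|X_1\|_q .$$
*If $g\sim\mathcal N(0,I_k)$, then $\|g\|_q\le\sqrt{kq}$.*

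*Proof.* Let $\sigma_s$ be independent uniform signs. Khintchine's inequality states that $\|\sum_s\sigma_sc_s\|_q^2\le q\sum_s|c_s|^2$ for real $c_s$. It extends to vectors $c_s$ by summing over coordinates with the triangle inequality in $L^{q/2}$. Symmetrizing, and applying it conditionally on the $X_s$, gives
$$\Big\|\sum_s(X_s-\mathbb EX_s)\Big\|_q^2\le4\Big\|\sum_s\sigma_sX_s\Big\|_q^2\le4q\Big\|\sum_s|X_s|^2\Big\|_{q/2}\le4qn\,\|X_1\|_q^2 .$$
The Gaussian bound follows in the same way from the scalar bound $\|g_1\|_q\le\sqrt q$. ∎

## B The Separability Assumption and Antipodal Points

This appendix is not used in the proof of Theorem 4.1.

*Proof of Proposition 4.2.* (a) Draw $j$ uniformly from $\{0,\dots,5\}$ and, independently, $\theta$ uniformly from $[-1/100,1/100]$. Let $x$ be the point of the unit circle at angle $\theta+j\pi/3$, with label $1$ for even $j$ and label $2$ for odd $j$. The six arcs are at distance at least $0.98$ from one another, and each has diameter at most $1/50<1/48$. So (A1) and (A2) hold with $l=3$, $\delta=1/2$ and $\lambda=1/24$.

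Fix any network and let $g$ be its first output minus its second. Since $\mathrm{ReLU}(s)-\mathrm{ReLU}(-s)=s$, the function $g(x)-g(-x)$ is linear. For a fixed $\theta$, the three points $x_1,x_2,x_3$ with label $1$ sum to zero, and their antipodes are the three points with label $2$. Hence
$$\sum_{s=1}^3\big(g(x_s)-g(-x_s)\big)=0 .$$
If all six points were classified correctly, every term would be positive. So at least one of the six is misclassified for each $\theta$, and the error is at least $1/6$.

(b) It suffices to show that $|x+x'|\ge\delta/2$ for all $x,x'$ in the supports of different classes. If $\langle x,x'\rangle\ge0$, then $|x+x'|\ge\sqrt2>\delta/2$.

Now assume (3). Let $x\in\mathcal X_{i,j}$ and let $\mu$ be the mean of $\mathcal D_{i,j}$. Then $\langle x,\mu\rangle\ge1-\delta^2/128>0$ and $|\mu|\le1$. So $\langle x,x^*_{i,j}\rangle\ge1-\delta^2/128$, that is, $|x-x^*_{i,j}|\le\delta/8$. For $i\ne i'$ and $s=\langle x^*_{i,j},x^*_{i',j'}\rangle$,
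$$|x^*_{i,j}+x^*_{i',j'}|^2=2(1+s)\ge1-s^2\ge\delta^2 .$$
Therefore $|x+x'|\ge3\delta/4$ for all $x\in\mathcal X_{i,j}$ and $x'\in\mathcal X_{i',j'}$.

(c) The map sends unit vectors to unit vectors and divides all distances by $\sqrt2$. The new inner products are $(1+\langle x,x'\rangle)/2\ge0$, so (b) applies. ∎
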